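# Multi-weighted Reachability Games of Fixed Dimension Have Polynomial Smoothed Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-weighted reachability game, a player must reach a target against an opponent while keeping $d$ accumulated non-negative costs small. Deciding whether he can meet a given budget is PSPACE-complete already for $d=2$. We show that this hardness does not survive noise. Fix $d$, take any arena, and draw all weights independently from quasiconcave densities on $[0,1]$ bounded by $\phi$. Then every fixed moment of the size of the Pareto frontier is polynomial in $\phi$ and in the size of the arena. The same holds after rounding the weights to any precision. Consequently, the fixpoint algorithm of Brihaye and Goeminne computes the exact frontier in expected polynomial time, and Pareto-optimal strategies need only polynomial expected memory. Without quasiconcavity we obtain a quasi-polynomial bound. Polynomial smoothed bounds on Pareto frontiers were known for a single optimizer; ours allows unbounded alternation between two players.

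**Keywords:** games on graphs, multi-weighted reachability, Pareto frontier, smoothed analysis, strategy synthesis

## 1. Introduction

**Games with Several Costs.** A controller $\mathcal P_1$ and an environment $\mathcal P_2$ move a token along a finite graph. Each edge consumes $d$ resources, and $\mathcal P_1$ wants to bring the token to a target. The minimal budgets with which he can do so, however $\mathcal P_2$ plays, form the *Pareto frontier*. It lists the trade-offs available to the designer of the controller.

Brihaye and Goeminne [3] compute this frontier by a fixpoint algorithm, which is exponential when weights are written in binary. They also prove that testing one budget is PSPACE-complete, even with two resources. Meeting a budget may require exponential memory [4]. These results suggest that exact synthesis with several costs is out of reach.

**Perturbed Weights.** The hardness proof in [3] encodes quantified subset sum, and so relies on exact relations between large numbers. Measured delays or consumptions rarely satisfy such relations. Smoothed analysis [12] models this by letting an adversary choose an instance whose numbers are then slightly perturbed at random. We ask whether the frontier of a perturbed game is small and easy to compute.

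**Paper Organization.** Section 2 gives the model and states the results. Section 3 relates the frontier to sequences of binary decisions. Section 4 controls the number of decisions that are almost tied. Section 5 derives the theorems. The more technical proofs are in the appendices.

**Contributions.** Our main result, Theorem 1, is a polynomial bound on every fixed moment of the size of the frontier. It assumes that $d$ is fixed and that all weights have independent, bounded, quasiconcave densities. The arena is arbitrary and may contain cycles. The bound also covers the intermediate sets of the fixpoint algorithm, which therefore runs in expected polynomial time (Theorem 2). For arbitrary bounded densities, Theorem 3 gives a quasi-polynomial bound.

Our exponents are large, and we have not optimized them. Every weight is perturbed, zeros included. The results therefore do not apply to the auxiliary games used for permissiveness in [3], whose weights are dependent and partly zero.

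**Related Work.** Beier and Vöcking [2] bounded the smoothed number of Pareto optima for two linear objectives. Röglin and Teng [11] obtained polynomial bounds for any fixed number of objectives. These were improved by Moitra and O'Donnell [8] and by Brunsch and Röglin [5], whose quasiconcave model we use. For one player, the bounds of [5, 8] are much sharper than ours, and they allow one objective to remain unperturbed.

In all these results, the perturbed objectives of a solution are linear in the random coefficients. The guarantee of a strategy is instead a componentwise maximum over possibly exponentially many paths, so they do not apply to games. We know of no earlier smoothed bound for the frontier of a two-player reachability game.

Loff and Skomra [6] gave smoothed polynomial algorithms for discounted and mean-payoff games; see [1, 7] for further developments. These games have one objective and positional optimal strategies. Even there, [6] shows that the one-player argument based on the isolation lemma [9] does not carry over directly.

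We reconstruct an object from a short piece of advice, an idea used in [8] and in Razborov's proof of the switching lemma [10]. Our new ingredient is the choice of that object: a sequence of near-ties at logarithmically many scales, with finer scales occurring later in the play.

## 2. Preliminaries

### 2.1. Multi-weighted Reachability Games

Vectors are compared componentwise. We write $\mathbf 1$ for the all-ones vector, $\|x\|$ for the maximum norm, and $\max(x)$ for the largest coordinate of $x$.

**Arenas and Costs.** An arena is a finite directed graph $(V,E)$ without dead ends, together with a partition $V=V_1\cup V_2$ and a target set $F\subseteq V$. Player $\mathcal P_i$ chooses the next edge at vertices of $V_i$. We put $n=|E|\ge |V|$ and assume $n\ge2$. A weight function is a map $w:E\to\mathbb R_{\ge0}^d$. The sum of the weights along a path $\pi$ is $\mathrm{Cost}(\pi)$.

**Strategy Trees.** A *strategy tree* from $v$ is a finite tree of paths starting at $v$, with the following properties:

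- its leaves are exactly its nodes ending in $F$;
- an inner node ending in $V_1$ has one child;
- an inner node ending in $V_2$ has one child for each outgoing edge.

By König's lemma, these trees describe the strategies of $\mathcal P_1$ that force a visit to $F$. A tree *ensures* $y\in\mathbb R^d$ if each of its branches costs at most $y$.

The set of vectors ensured from $v$ is $\mathrm{Ensure}(v)$, and its minimal elements form $\mathrm{Pareto}(v)$. Both sets are empty if $\mathcal P_1$ cannot force a visit to $F$. Restricting to trees of height at most $k$ gives the set $\mathrm{Ensure}^k(v)$, whose minimal elements form $I^k(v)$.

We use the cycle removal argument of [3].

**Lemma 1.** *Every strategy tree can be replaced by one with the same root whose branches are simple paths, each obtained from an old branch by deleting cycles.*

*Proof.* If a node and a proper descendant end in the same vertex, replace the subtree at the former by the subtree at the latter. This decreases the number of nodes, so the process terminates. ∎

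In particular, $\mathrm{Pareto}(v)=I^n(v)$.

**The Fixpoint Algorithm.** For $v\in F$ we have $\mathrm{Ensure}^k(v)=\mathbb R^d_{\ge0}$. For $v\notin F$ we have $\mathrm{Ensure}^0(v)=\emptyset$ and

$$
\mathrm{Ensure}^{k+1}(v)=
\begin{cases}
\bigcup_{(v,v')\in E}\big(\mathrm{Ensure}^k(v')+w(v,v')\big)&\text{if }v\in V_1,\\[2pt]
\bigcap_{(v,v')\in E}\big(\mathrm{Ensure}^k(v')+w(v,v')\big)&\text{if }v\in V_2.
\end{cases}\tag{1}
$$

The algorithm of [3] evaluates (1) and stores the sets $I^k(v)$. Its cost is governed by

$$X(w)=\max\big(\{1\}\cup\{|I^k(v)| : v\in V,\ 0\le k\le n\}\big).$$

Multiplying $w$ by a positive number does not change $X(w)$.

**Example.** First $\mathcal P_2$ chooses between routes of costs $(3,1)$ and $(1,4)$. Both lead to a vertex where $\mathcal P_1$ chooses between routes to the target of costs $(2,1)$ and $(1,3)$. His best answers give the totals $(4,4)$ and $(3,5)$, respectively. The frontier is $\{(4,5)\}$. This point requires memory and is not the cost of any path.

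### 2.2. Studied Problems

**Definition 1 (Smooth weights).** Let $\phi\ge1$. A random weight function $w$ is *$\phi$-smooth* if its $nd$ entries $w_i(e)$ are independent and have densities on $[0,1]$ bounded by $\phi$. It is *quasiconcave* if each density is non-decreasing up to some point and non-increasing after it.

The densities may differ from entry to entry. Uniform and truncated Gaussian perturbations are quasiconcave.

For an integer $W\ge1$, the entrywise rounding $\lceil Ww\rceil$ has natural weights, as in [3]. For instance, take arbitrary weights in $\{0,\dots,W_0\}$ and add to each an independent uniform element of $\{1,\dots,\Delta\}$. The result has this form, with $W=W_0+\Delta$ and $\phi=W/\Delta$. We treat all precisions together by setting

$$X^*(w)=\max\Big\{X(w),\ \sup_{W\ge1}X(\lceil Ww\rceil)\Big\}.$$

**Theorem 1.** *Let $d,q\ge1$ be integers. For every arena with $n$ edges and every quasiconcave $\phi$-smooth $w$,*

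$$\mathbb E\big[X^*(w)^q\big]^{1/q}\le n^{O(d^3q^2)}\,\phi^{8d},$$

*where the implied constant is absolute.*

The *constrained existence problem* of [3] asks whether a given budget belongs to $\mathrm{Ensure}(v)$.

**Theorem 2.** *Fix $d$, let $w$ be quasiconcave and $\phi$-smooth, and consider the game with weights $\lceil Ww\rceil$.*

1. *The fixpoint algorithm computes all Pareto frontiers exactly, in expected time polynomial in $n$, $\phi$ and $\log W$.*
2. *The constrained existence problem is then decided by at most $X^*(w)$ comparisons of vectors, even if the budget is chosen after seeing the weights.*
3. *Every point of every frontier is ensured by a strategy with at most $n(n+1)X^*(w)$ memory states.*

**Theorem 3.** *Fix $d$ and $q$. For every $\phi$-smooth $w$, quasiconcave or not, $\mathbb E[X^*(w)^q]\le(n\phi)^{O(\log n)}$.*

The three theorems are proved in Section 5.

**Remark.** The degree in Theorem 1 must grow with $d$. Let $\mathcal P_1$ cross $r=\lfloor d/2\rfloor$ stages, each offering $p$ routes of two edges. Route $i$ of stage $j$ costs $i/(2p)$ in coordinate $2j-1$, $(p-i)/(2p)$ in coordinate $2j$, and zero elsewhere. Add uniform noise from $[0,1/(8pr)]$ to every entry. All $p^r$ paths remain pairwise incomparable, while $n$ and $\phi$ are $O(pr)$.

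## 3. Values and Decisions

### 3.1. Values

For $Z\subseteq V\setminus F$ and an *offset* $x\in\mathbb R^d$, let

$$h^Z_k(v,x)=\min_{\mathcal T}\ \max_{\pi\text{ branch of }\mathcal T}\ \max\big(x+\mathrm{Cost}(\pi)\big).$$

Here $\mathcal T$ ranges over the strategy trees from $v$ that have height at most $k$ and avoid $Z$. We use the conventions $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$, and write $h_k=h_k^\emptyset$. Thus $y\in\mathrm{Ensure}^k(v)$ if and only if $h_k(v,-y)\le0$.

The value $h_k^Z(v,x)$ is $\max(x)$ if $v\in F$. It is $+\infty$ if $v\in Z$, or if $k=0$ and $v\notin F$. In the remaining cases,

$$h_k^Z(v,x)=\operatorname*{opt}_{(v,v')\in E}h^Z_{k-1}\big(v',x+w(v,v')\big),\tag{2}$$

where $\operatorname{opt}$ is $\min$ on $V_1$ and $\max$ on $V_2$.

The value is non-decreasing in $x$ and non-increasing in $k$, and

$$h_k^Z(v,x+s\mathbf 1)=h_k^Z(v,x)+s.\tag{3}$$

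We call $(v,k,x)$ a *configuration*. The edge $(v,v')$ leads from it to $(v',k-1,x+w(v,v'))$. Suppose that a non-empty path leads from $(u,k,x)$ back to $(u,k',x')$, and that its first edge has weight at least $t\mathbf 1$. Monotonicity and (3) give

$$h_{k'}(u,x')\ge h_k(u,x)+t.\tag{4}$$

Let $H=h_k(v,x)$ be finite. An *optimal path* from $(v,k,x)$ follows edges attaining the optimum in (2), with $Z=\emptyset$, until it first reaches $F$. All its configurations have value $H$. If all weights are positive, (4) shows that optimal paths are simple.

**Lemma 2.** *For each $y\in I^k(v)$ and each coordinate $i$, some optimal path $\pi$ from $(v,k,-y)$ has $\mathrm{Cost}_i(\pi)=y_i$.*

*Proof.* Let $x^\eta$ be $-y$ with $\eta>0$ added to coordinate $i$. Since $y$ is ensured and minimal, $0<h_k(v,x^\eta)\le\eta$. There are finitely many paths of length at most $k$. So one path $\pi$ is optimal along a sequence $\eta\to0$, and by continuity it is optimal at $-y$.

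Along this sequence, $0<\max(x^\eta+\mathrm{Cost}(\pi))\le\eta$. In the limit we get $\mathrm{Cost}(\pi)\le y$. The positive maximum must therefore occur in coordinate $i$. Hence $\mathrm{Cost}_i(\pi)>y_i-\eta$ along the sequence, and $\mathrm{Cost}_i(\pi)=y_i$. ∎

It thus suffices to count optimal paths.

### 3.2. Decisions

Order the outgoing edges of each vertex. Its owner examines them in that order and makes a *decision* on each: he *skips* it, or he *takes* it and moves. The last edge cannot be skipped.

A *run* from $(e,k)$ is a sequence of such decisions at vertices outside $F$. It starts with a decision on the edge $e$, with $k$ moves left. A run is *simple* if it makes no decision at a vertex that it has already left. A path to a first visit of $F$ determines a run, and every contiguous piece of a run is again a run.

Fix a run and an offset at its start. Consider a decision on $e=(v,v')$, made in configuration $(v,k,x)$, and put

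$$\alpha=h^Z_{k-1}(v',x+w(e)),\qquad
\beta=\operatorname*{opt}_{(v,u)\text{ after }e}h^Z_{k-1}(u,x+w(v,u)).$$

The *advantage* of taking $e$ is $\beta-\alpha$ if $v\in V_1$, and $\alpha-\beta$ if $v\in V_2$. The advantage of skipping is its negative. Both are undefined if $\alpha=\beta=+\infty$. The advantage of a decision is that of the option chosen. We use two versions.

- The *plain* advantage has $Z=\emptyset$.
- The *pruned* advantage takes for $Z$ the sources of all edges examined since the start of the run, including $e$.

Along an optimal path of value $H$, the chosen option always has plain value $H$, and all plain advantages lie in $[0,+\infty]$.

Plain advantages depend only on the current edge and configuration. Pruned advantages depend on the weights in a triangular way. The following lemmas, proved in Appendix A, let us use both properties.

**Lemma 3.** *Let $\rho$ be a contiguous piece of the run of an optimal path, and let $t>0$. Suppose that, at every vertex where $\rho$ makes a decision, all outgoing edges have weight at least $t\mathbf 1$. For each decision of $\rho$, let $g$ be its plain advantage and $\Gamma$ its pruned advantage in $\rho$. Then $\Gamma$ is defined and $\min(\Gamma,t)=\min(g,t)$.*

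**Lemma 4.** *Consider a run from $(e_1,k)$, with $k\le n$, that examines $e_1,\dots,e_N$.*

1. *Infinite or undefined advantages do not depend on the offset or the weights. If the offset and each edge weight change by at most $\eta$ in norm, each finite advantage, plain or pruned, changes by at most $2(n+1)\eta$.*
2. *Suppose that the run is simple. Add $\delta_j\mathbf 1$ to each $w(e_j)$, keeping the weights non-negative. If the pruned advantage $\Gamma_i$ of the $i$th decision is finite, its new value $\Gamma_i'$ satisfies*
$$|\Gamma'_i-\Gamma_i-\varepsilon_i\delta_i|\le2\sum_{j>i}|\delta_j|,$$
*where the sign $\varepsilon_i\in\{-1,1\}$ depends only on the run.*

## 4. Cascades of Ties

Optimal paths for nearby offsets can separate only at decisions of small advantage. We show that many such decisions produce a structure, called a cascade, and that cascades are unlikely.

Fix an integer $m\ge1$ and a real number $C\ge128m$. Put

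$$R=\lceil\log_2n\rceil,\qquad L=C^R,\qquad t=\frac1L,\qquad \theta_\ell=\frac{t}{2C^\ell}\quad(0\le\ell\le R).$$

Then $L\ge\max(64n,n^2)$ and $\theta_R=1/(2L^2)$, so

$$2(n+1)L^{-3}\le\theta_R/4.\tag{5}$$

The grid $\mathbb G=[-n,n]^d\cap L^{-3}\mathbb Z^d$ has at most $L^{4d}$ points.

Given $S\subseteq\{0,\dots,R-1\}$, put $\tau_\ell=\theta_\ell$ for $\ell\in S$ and $\tau_\ell=\theta_{\ell+1}$ otherwise. The sequence $\tau_0,\dots,\tau_{R-1}$ is non-increasing and bounded below by $\theta_R$.

**Definition 2 (Cascade).** A *cascade* for $w$ consists of:

- a *start* $(e,k,\hat x)$, with $e\in E$, $1\le k\le n$ and $\hat x\in\mathbb G$;
- a simple run from $(e,k)$, divided into consecutive blocks $B_0,\dots,B_{R-1}$;
- a set $S\subseteq\{0,\dots,R-1\}$ with $|S|\ge R/3$;
- $m$ *marked* decisions in each block $B_\ell$ with $\ell\in S$.

The pruned advantages $\Gamma$ for the offset $\hat x$ must be defined and satisfy, for every $\ell$:

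- **(C1)** every decision of $B_\ell$ has $\Gamma\ge-\tau_\ell/4$;
- **(C2)** at most $8m$ decisions of $B_\ell$ have $\Gamma\le3\tau_\ell/4$;
- **(C3)** every marked decision of $B_\ell$ has $|\Gamma|\le2\theta_{\ell+1}$.

An edge is marked if the decision on it is marked.

### 4.1. Large Frontiers Produce Cascades

**Lemma 5.** *Let $g_1,\dots,g_N\in[0,+\infty]$ with $N\le n$. Call an index $i$ an $\ell$-tie if $g_i\le\theta_\ell$. Suppose that there are more than $2mR$ $R$-ties. Then there are consecutive intervals $B_0,\dots,B_{R-1}$ and a set $S$ with $|S|\ge R/3$ such that:*

1. *each $B_\ell$ contains at most $8m$ indices with $g_i\le\tau_\ell$;*
2. *for $\ell\in S$, the interval $B_\ell$ contains at least $m$ $(\ell+1)$-ties.*

**Intuition of the proof.** We choose the intervals from right to left, passing to a coarser scale each time. Since there are only $n$ indices, the ties cannot become much denser at most of these steps. The remaining steps form $S$. Appendix B makes this precise by choosing the intervals at random.

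**Proposition 6.** *Let $w$ have entries in $(0,1]$ and let $b\ge1$ be an integer. Suppose that fewer than $b$ edges are declared bad, among them all edges with an entry below $t$. If every cascade for $w$ marks a bad edge, then*

$$X^*(w)\le2^{3bmRd}L^{4d}.$$

*Proof.* For the weights $\lceil Ww\rceil$, Lemma 2 gives $I^k(v)\subseteq\{0,\dots,nW\}^d$. If $W\le L^3$, this set has at most $L^{4d}$ points.

It remains to bound $X(\tilde w)$ for $\tilde w=w$, and for $\tilde w=\lceil Ww\rceil/W$ with $W>L^3$. In both cases, the entries of $\tilde w$ are at most $1$ and exceed those of $w$ by an amount in $[0,L^{-3}]$. Optimal paths and the sets $I^k(v)$ below refer to $\tilde w$. Call a vertex bad if it has a bad outgoing edge.

*Few ties on each optimal path.* Take an optimal path from $(v,k,x)$, with $k\le n$ and $x\in[-n,0]^d$. It is simple, so its run has at most $n$ decisions. Deleting the decisions at bad vertices leaves at most $b$ pieces. We claim that each piece has at most $2mR$ decisions of plain advantage at most $\theta_R$.

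Suppose not. Apply Lemma 5 to the plain advantages of that piece, and let $\rho$ be the concatenation of the resulting intervals. For each $\ell\in S$, mark $m$ of the $(\ell+1)$-ties in $B_\ell$.

By Lemma 3 and $\theta_0<t$, the pruned advantages in $\rho$ are non-negative and define the same $\ell$-ties. The offset at the start of $\rho$ lies in $[-n,n]^d$. Replace it by a point of $\mathbb G$ within distance $L^{-3}$, and replace $\tilde w$ by $w$. By Lemma 4(1) and (5), finite advantages change by at most $\theta_R/4$. Conditions (C1)–(C3) follow. This cascade marks no bad edge, a contradiction.

*Few optimal paths for each small box.* Fix $v$ and $k$ with $I^k(v)\ne\emptyset$. Divide $[-n,0]^d$ into at most $L^{4d}$ boxes of side at most $L^{-3}$. For such a box $Q$, let $\Pi$ be the set of paths that are optimal from $(v,k,x)$ for some $x\in Q$.

Group the paths of $\Pi$ according to the edge taken at each bad vertex, using a default edge when the vertex is not visited. There are at most $n^b\le2^{bR}$ groups. The runs of one group are the leaves of a binary prefix tree, which does not branch at bad vertices.

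At a branching node, taking has non-negative plain advantage for one offset in $Q$, and skipping has non-negative plain advantage for another. By Lemma 4(1) and (5), both advantages are finite and at most $\theta_R$ in absolute value throughout $Q$. By the claim, each run therefore passes through at most $2bmR$ branching nodes. A group has at most $2^{2bmR}$ members, so $|\Pi|\le2^{3bmR}$.

By Lemma 2, at most $|\Pi|^d$ points $y\in I^k(v)$ satisfy $-y\in Q$. Summing over the boxes proves the bound. ∎

### 4.2. Cascades Are Rare

We first consider weights that are random only in the direction $\mathbf 1$.

**Proposition 7.** *Let $w(e)=w^\circ(e)+s_e\mathbf 1$, where $w^\circ$ is fixed and the $s_e$ are independent. Suppose that $s_e$ is uniform on a compact interval $J_e$, possibly a single point, and that all possible weights lie in $[0,1]^d$. The probability that $w$ has a cascade whose marked edges all satisfy $|J_e|\ge t$ is at most*

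$$L^{4d+1}\left(\frac{2^{82}m}{C}\right)^{mR/3}.$$

**Intuition of the proof.** Move each marked weight of $B_\ell$ by up to $\theta_\ell/(32m)$. This is much more than the precision $\theta_{\ell+1}$ demanded by (C3), so each mark increases the volume of the set of weights by a factor of order $C/m$.

By Lemma 4(2), earlier blocks do not disturb $B_\ell$. The disturbances caused by $B_\ell$ and the later blocks form a geometric series, whose sum is at most $\tau_\ell/8$. The run can therefore be recovered from the moved weights, its start, and $O(mR)$ further bits. This limits how often the enlarged sets overlap, so the original sets must have small total volume.

The use of many scales is essential to this argument. Paying for the start requires about $\log n$ marks. If they all had the same scale, their disturbances would add up and force $C$ to grow with $n$. With only $m$ marks per scale, $C$ can be constant, and then $L=C^R$ is polynomial in $n$. The full proof is in Appendix B.

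## 5. Smoothed Complexity

### 5.1. Size of the Pareto Frontier

*Proof of Theorem 1.* Set

$$a=8dq,\qquad b=2a,\qquad m=6(4d+1+a),\qquad C_0=(2^{82}m)^2,$$

$$\Lambda=2^{3bmRd},\qquad L_0=\max\{C_0^R,(2d\phi n)^2\}.$$

We show that for every real $L\ge L_0$,

$$\Pr\big[X^*(w)>\Lambda L^{4d}\big]\le2L^{-a}.\tag{6}$$

We apply Section 4 with $C=L^{1/R}\ge C_0$.

Generate each entry $w_i(e)$ as the abscissa of a point drawn uniformly under the graph of its density. Given the ordinate, the entry is uniform on a superlevel set of the density. By quasiconcavity, this set is an interval. Given all ordinates, the vectors $w(e)$ are thus independent and uniform on boxes.

Condition also on all differences $w_i(e)-w_1(e)$. Each $w(e)$ is now uniform on the intersection of its box with a line of direction $\mathbf 1$. This is the setting of Proposition 7. Since $2^{82}m/C\le C^{-1/2}$, the event in that proposition has conditional probability at most

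$$L^{4d+1}C^{-mR/6}=L^{-a}.$$

The same bound then holds unconditionally.

Declare an edge bad if one of its entries is below $t$, or is within $t$ of the upper end of its interval. For one entry, each of these two events corresponds to an area at most $\phi t$ under the density. Edges are therefore bad independently, each with probability at most $2d\phi t$. The probability of at least $b$ bad edges is at most

$$(2d\phi n/L)^b\le L^{-b/2}=L^{-a}.$$

If $e$ is not bad, then $w(e)+t\mathbf 1$ lies in its box, so $|J_e|\ge t$. Outside the two events just bounded, Proposition 6 applies almost surely. This proves (6).

Put $U=(X^*(w)/\Lambda)^q$ and $u_0=L_0^{4dq}$. By (6), $\Pr[U>u]\le2u^{-2}$ for $u\ge u_0$. Hence $\mathbb E[U]\le u_0+2/u_0\le3u_0$, and

$$\mathbb E[X^*(w)^q]^{1/q}\le3\Lambda L_0^{4d}.\tag{7}$$

Finally, $2^R\le n^2$ and $b,m=O(dq)$. So the right-hand side of (7) is at most $n^{O(d^3q^2)}\phi^{8d}$. ∎

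*Proof of Theorem 3.* Keep $a,b,m,\Lambda$, but define $L_0$ using

$$C_0=\big(2^{82}m(2n\phi^d)^3\big)^2.$$

Let $L\ge L_0$. Declare an edge bad if it has an entry outside $[t,1-t]$. As before, there are at least $b$ bad edges with probability at most $L^{-a}$.

Fix a set $M$ of at most $mR$ edges. Let $\mathcal E_M$ be the event that no edge of $M$ is bad and that some cascade marks exactly $M$. Consider the modified distribution in which the weights of the edges of $M$ are uniform on $[0,1]^d$. The original probability of $\mathcal E_M$ is at most $\phi^{dmR}$ times its modified probability.

In the modified distribution, condition on all weights outside $M$ and on the differences $w_i(e)-w_1(e)$ for $e\in M$. Proposition 7 applies, with single-point intervals outside $M$. Every edge of $M$ that is not bad has $|J_e|\ge t$.

There are at most $(2n)^{mR}$ choices of $M$. A cascade without a bad marked edge therefore exists with probability at most

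$$L^{4d+1}\left(\frac{2^{82}m(2n\phi^d)^3}{C}\right)^{mR/3}\le L^{-a}.$$

So (6) and (7) hold again, now with $L_0=(n\phi)^{O(\log n)}$. ∎

### 5.2. Time Complexity and Synthesis of Strategies

*Proof of Theorem 2.* Write $X=X^*(w)$.

At a vertex of $V_1$, evaluating (1) amounts to selecting the minimal elements among at most $nX$ translated points.

At a vertex of $V_2$, we intersect the sets one at a time. The minimal elements of an intersection of two such sets are among the componentwise maxima of a minimal element of each. Every coordinate of an intermediate point is thus a coordinate of one of at most $nX$ translated points. Each intermediate set has at most $(nX)^d$ minimal elements, and each intersection produces at most $(nX)^{d+1}$ candidates.

Comparing candidates pairwise, for at most $n$ edges in each of at most $n$ rounds, takes $O(dn^2(nX)^{2d+2})$ operations on integers at most $nW$. Statement 1 follows from Theorem 1 with $q=2d+2$.

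A budget is ensured from $v$ exactly when it lies above a point of $\mathrm{Pareto}(v)$. This gives Statement 2.

For Statement 3, use the memory states $(k,v,y)$ with $y\in I^k(v)$ and $0\le k\le n$. Let $v\notin F$. By (1), there is $y'\in I^{k-1}(v')$ with $y'+w(v,v')\le y$, where $w$ now denotes the rounded weights. This holds for some successor $v'$ if $v\in V_1$, and for every successor if $v\in V_2$. On $V_1$ the strategy moves to such a successor. After each move it updates its memory to $(k-1,v',y')$. Started in $(n,v,y)$, it reaches $F$ within $n$ moves at cost at most $y$. ∎

## Appendix A. Proofs for Section 3: Values and Decisions

### Proof of Lemma 3

Let $H$ be the value of the optimal path. Fix a decision of $\rho$, made in configuration $(v,k,x)$, and let $Z$ be the set used for its pruned advantage.

Each $u\in Z$ occurs on the optimal path at or before this configuration, with value $H$. Its outgoing edges have weight at least $t\mathbf 1$. By (4), every configuration that is reached from $(v,k,x)$ by a non-empty path, and whose vertex is in $Z$, has $h\ge H+t$.

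The map $\xi\mapsto\min(\xi,H+t)$ commutes with minima and maxima. By (2) and induction on the number of moves left,

$$\min(h^Z,H+t)=\min(h,H+t)$$

at every configuration reached from $(v,k,x)$ by a non-empty path. Hence the plain and pruned values of each option agree after truncation at $H+t$.

The chosen option therefore has value $H$ in both versions. If $v\in V_1$, the advantage is the value of the other option minus $H$, so the two advantages agree after truncation at $t$. If $v\in V_2$, the other option has plain value at most $H$, so the two advantages are equal. ∎

### Proof of Lemma 4

*Statement 1.* Let $x$ be the offset at the start of the run. Both $\alpha$ and $\beta$ are formed by minima and maxima from $\pm\infty$ and numbers $\max(x+\mathrm{Cost}(\pi))$, where $\pi$ has at most $n$ edges. The form of these expressions depends on neither $x$ nor $w$. Each of the numbers changes by at most $(n+1)\eta$, which proves the statement.

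*Statement 2.* By Lemma 1, the minimum defining $h^Z$ may be restricted to trees with simple branches. Such a branch uses each edge at most once and uses no edge with source in $Z$. So, for a fixed offset, the modification changes a finite value of $h^Z$ by at most the sum of $|\delta_j|$ over the edges $e_j$ whose source is outside $Z$.

Consider the $i$th decision. The edges $e_1,\dots,e_i$ have their sources in $Z$. We examine how each edge of the run affects $\alpha$ and $\beta$.

- An earlier edge that was skipped occurs in neither, since the run is simple.
- An earlier edge that was taken adds a multiple of $\mathbf 1$ to the current offset. By (3), it shifts $\alpha$ and $\beta$ equally.
- The edge $e_i$ adds exactly $\delta_i$ to $\alpha$, by (3), and does not occur in $\beta$.
- A later edge $e_j$ either leaves the current vertex or has its source outside $Z$. In the first case it enters only the offset of one term of $\beta$. In both cases it changes each of $\alpha$ and $\beta$ by at most $|\delta_j|$.

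Taking the difference of $\alpha$ and $\beta$ proves the statement. ∎

## Appendix B. Proofs for Section 4: Cascades of Ties

### Proof of Lemma 5

We choose indices $p_R>p_{R-1}>\dots>p_0$ at random, maintaining the invariant that $p_\ell$ is an $\ell$-tie preceded by at least $2m\ell$ $R$-ties. Let $p_R$ be the $(2mR+1)$th $R$-tie.

Given $p_{\ell+1}$, let $u_1<\dots<u_{2m}$ be the last $2m$ $(\ell+1)$-ties before it. They exist because every $R$-tie is an $(\ell+1)$-tie. Put $D=[u_1,p_{\ell+1})$.

- If $D$ contains at most $8m$ $\ell$-ties, call the step *sparse* and choose $p_\ell$ uniformly among $u_1,\dots,u_m$.
- Otherwise, choose $p_\ell$ uniformly among the $\ell$-ties of $D$.

The interval $D$ contains at most $2m$ $R$-ties, so the invariant is preserved.

In every outcome, $p_{\ell+1}$ is one of the first $2m$ $(\ell+1)$-ties after $p_\ell$. There are therefore at most $n(2m)^R$ outcomes, and one of them has probability at least $1/(n(2m)^R)$. Fix this outcome and let $S$ be its set of sparse steps. Its probability is at most $m^{-|S|}(8m)^{-(R-|S|)}$. Consequently,

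$$8^{R-|S|}\le n2^R\le4^R,$$

which gives $|S|\ge R/3$.

Let $B_\ell=[p_\ell,p_{\ell+1})$. If $\ell\in S$, this interval contains at most $8m$ $\ell$-ties, and it contains $u_{m+1},\dots,u_{2m}$. If $\ell\notin S$, it contains at most $2m$ $(\ell+1)$-ties. Both properties follow. ∎

### Proof of Proposition 7

Let $\mu$ be the distribution of $s=(s_e)_{e\in E}$. We identify $s$ with the corresponding weight function.

The *sketch* of a cascade records its start, its set $S$, its run up to the last marked decision, and its marked decisions with their block indices. There are finitely many sketches. We consider only those whose marked edges all satisfy $|J_e|\ge t$. For an edge $e$ marked in block $B_\ell$, put

$$\ell(e)=\ell,\qquad r_e=\frac{\theta_\ell}{32m}.$$

**Step 1: a decoder.** An *advice* consists of a start, a set $S$, and a word of length at most $9mR$ over the alphabet

$$\{\mathsf{take},\ \mathsf{skip},\ \mathsf{take}^*,\ \mathsf{skip}^*,\ \mathsf{next}\}.$$

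The number of possibilities for the advice is at most

$$n^2L^{4d}\cdot2^R\cdot6^{9mR}\le L^{4d+1}2^{25mR}.\tag{8}$$

Given weights $s'$ and an advice, the decoder builds a run from the given start. It keeps a counter $\lambda$, initially $0$. At each decision it computes, under $s'$, the pruned advantage $\gamma$ of taking the current edge. This requires only the part of the run already built.

If $|\gamma|>\tau_\lambda/2$, the decoder chooses the option of positive advantage. Otherwise it reads a letter:

- on $\mathsf{next}$, it increments $\lambda$ and examines the same decision again;
- on any other letter, it makes the indicated decision, and marks it with block index $\lambda$ if the letter has a star.

After executing the last letter it outputs the resulting sketch. It fails if it meets an undefined quantity or an impossible instruction.

**Step 2: the decoder tolerates moving the marked weights.** Suppose that $s$ has a cascade with sketch $P$. Let $s'\in\prod_eJ_e$ agree with $s$ on unmarked edges and satisfy $|s'_e-s_e|\le r_e$ on marked ones. We claim that some advice makes the decoder output $P$ from $s'$.

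By Lemma 4(2), a finite pruned advantage in $B_\ell$ changes by at most

$$2\sum_{j\in S,\ j\ge\ell}m\cdot\frac{\theta_j}{32m}\le\frac{\tau_\ell}{8}.$$

Indeed, the $\theta_j$ in this sum are at most $\tau_\ell$ and decrease geometrically, so they add up to at most $2\tau_\ell$. By (C1)–(C3), the new advantages $\Gamma'$ of the decisions of $B_\ell$ have the following properties:

1. all satisfy $\Gamma'\ge-3\tau_\ell/8$;
2. at most $8m$ satisfy $|\Gamma'|\le\tau_\ell/2$;
3. the marked ones satisfy $|\Gamma'|\le\tau_\ell/2$.

Give the decoder the start and the set $S$ of the cascade, and construct the word as it runs. Suppose that it asks for a letter at a decision of $B_\ell$. If $\lambda<\ell$, supply $\mathsf{next}$. If $\lambda=\ell$, supply the decision of the cascade, with a star exactly when that decision is marked. End the word at the last marked decision.

Throughout $B_\ell$ we have $\lambda\le\ell$, and hence $\tau_\lambda\ge\tau_\ell$. So whenever the decoder chooses an option by itself, $|\Gamma'|>\tau_\ell/2$. By property 1 its choice is correct, and by property 3 the decision is unmarked.

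By property 2, the word has at most $8m$ decision letters per block. It has fewer than $R$ occurrences of $\mathsf{next}$. Its length is at most $9mR$, which proves the claim.

**Step 3: comparison of volumes.** Let $\mathcal A_P$ be the set of $s$ that have a cascade with sketch $P$. Let $\mathcal D_P$ be the set of $s'$ from which the decoder outputs $P$ for some advice. Both sets are described by finitely many piecewise linear conditions, so they are measurable. We may assume $\mathcal A_P\ne\emptyset$.

Draw $s$ from $\mu$, and obtain $s'$ by redrawing independently the coordinates marked in $P$. Then $s'$ also has distribution $\mu$. Let $\mathcal E$ be the event that $s\in\mathcal A_P$ and $|s'_e-s_e|\le r_e$ for every marked $e$. Since $r_e\le t\le|J_e|$,

$$\Pr[\mathcal E]\ge\mu(\mathcal A_P)\prod_{e\text{ marked}}\frac{r_e}{|J_e|}.\tag{9}$$

On $\mathcal E$, Step 2 gives $s'\in\mathcal D_P$. Moreover, $s$ satisfies the inequalities (C3), which are determined by $P$.

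Condition on $s'$. The unmarked coordinates of $s$ are then fixed, and its marked coordinates are independent and uniform. Reveal the latter from the last marked edge to the first. By Lemma 4(2), the pruned advantage at a marked edge $e$ is $\pm s_e$ plus a quantity that is already determined when $s_e$ is revealed. Thus (C3) confines $s_e$ to an interval of length $4\theta_{\ell(e)+1}$, and

$$\Pr[\mathcal E]\le\mu(\mathcal D_P)\prod_{e\text{ marked}}\frac{4\theta_{\ell(e)+1}}{|J_e|}.\tag{10}$$

We have $4\theta_{\ell(e)+1}/r_e=128m/C\le1$, and there are at least $mR/3$ marked edges. So (9) and (10) give

$$\mu(\mathcal A_P)\le\mu(\mathcal D_P)\,(128m/C)^{mR/3}.$$

For fixed $s'$, each advice produces at most one sketch. Hence $\sum_P\mu(\mathcal D_P)$ is bounded by (8). We conclude that

$$\sum_P\mu(\mathcal A_P)\le L^{4d+1}\,2^{25mR}\left(\frac{128m}{C}\right)^{mR/3}=L^{4d+1}\left(\frac{2^{82}m}{C}\right)^{mR/3}.\qquad∎$$
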